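\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\pred}{\operatorname{pred}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bu}{\mathbf{u}}

\title{Wire Lower Bounds beyond Superconcentrators\\ via Information Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a lower bound information inequalities can give for circuits with arbitrary gates of unbounded fan-in. For every fixed depth $D\ge 3$ and over every finite field, we prove that multiplying two polynomials with $n$ coefficients, or two square matrices with $n$ entries, takes $\Omega(n\lambda_{\lfloor D/2\rfloor+1}(n))$ wires, where the $\lambda_d$ are the inverse Ackermann-type functions. This is asymptotically larger than Cherukhin's bound $\Omega(n\lambda_{D-1}(n))$ at depth $5$ and at every depth from $7$ on. The proof uses Shannon-type inequalities, one round of the copy lemma, and one entropy inequality for bilinear maps.

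Conversely, consider arguments that use a bounded number of copy rounds and any number of inequalities, each with a bounded number of positive terms. We show that they cannot rule out two sufficiently wide concentrators in series as a circuit for any operator. Hence they prove at most $O(n\lambda_{\lfloor D/2\rfloor}(n))$ at depth $D\ge6$, and nothing superlinear once the depth reaches the inverse Ackermann order. The two bounds match for $D\ge 8$ congruent to $0$ or $1$ modulo $4$.
\end{abstract}

\section{Introduction}

Proving that an explicit operator needs many wires, whatever its gates may compute, is a long-standing problem in circuit complexity.

The classical approach shows that the circuit must be highly connected, and then counts the edges of such graphs. Valiant \cite{Val77} found that superconcentrators of linear size exist, which confines the approach to small depth. Dolev, Dwork, Pippenger and Wigderson \cite{DDPW83} and Pudl\'ak \cite{Pud94} proved that in depth $D$ they need $\Omega(n\lambda_D(n))$ edges. Bounds of this form were obtained for matrix multiplication by Raz and Shpilka \cite{RS03}, and for good codes by G\'al et al.\ \cite{GHKPV13}; see also \cite{DL24}.

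Cherukhin \cite{Che08} gained one layer, proving $\Omega(n\lambda_{D-1}(n))$ for cyclic convolution. Jukna \cite{Juk10} recast the depth-$2$ argument in terms of an entropy of operators and applied it to matrix multiplication. Drucker \cite{Dru12} showed that the property behind these proofs gives nothing larger for $D=2,3$ and for even $D\ge6$. For $D\ge5$ we know of no larger bound for an explicit operator. (Ko \cite{Ko25} has larger bounds for random linear operators, which are not explicit.)

Li \cite{Li23} used Shannon-type inequalities to prove that a circuit computing the shares of a threshold secret sharing scheme is a concentrator, and deduced the bound $\Omega(n\lambda_D(n))$. He pointed out how little use has been made of information inequalities, Shannon-type or not, in circuit lower bounds. Riis \cite{Rii07} and Adler et al.\ \cite{AHJKL06} proposed related routes through network coding.

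Two questions follow from Li's work. Can information inequalities see more than connectivity? If so, where do they stop? For the share size of secret sharing schemes, limits of such inequalities were found by Csirmaz \cite{Csi97}, Beimel and Orlov \cite{BO11}, and Mart\'in, Padr\'o and Yang \cite{MPY16}. We take up both questions for circuits.

\subsection{Our results}

\textbf{Circuit model.} We use the unrestricted circuits of \cite{Li23}. Each wire carries an element of a finite field $\F$, and each gate applies an arbitrary function to any number of incoming wires. The size is the number of wires. Over $\F_2$ these are Boolean circuits with arbitrary gates.

Our first result shows that the bound for superconcentrators of depth $d$ holds for multiplication up to depth $2d-1$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$. Over any finite field, a circuit of depth at most $2d-1$ that multiplies two polynomials with $n$ coefficients, or two $\sqrt n\times\sqrt n$ matrices, has $\Omega_d(n\lambda_d(n))$ wires. The same holds for cyclic convolution of length $n$. The constant does not depend on the field.
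\end{theorem}

Table~\ref{tab} compares this with \cite{Che08}. We get no improvement at depths $2$, $3$, $4$ and $6$.

\begin{table}[h]
\centering
\begin{tabular}{|c|c|c|}
\hline
Depth & Cherukhin \cite{Che08} & Theorem~\ref{thm:lower}\\
\hline
$5$ & $n\log^*n$ & $n\log\log n$\\
$7,8$ & $n\lambda_6(n)$ & $n\log^*n$\\
$9$ & $n\lambda_8(n)$ & $n\log^*n$\\
$D$ & $n\lambda_{D-1}(n)$ & $n\lambda_{\lfloor D/2\rfloor+1}(n)$\\
\hline
\end{tabular}
\caption{Wire lower bounds, up to constant factors.}\label{tab}
\end{table}

The proof cuts the circuit at half its depth. After a few gates $V$ are removed, a random set $I$ of inputs influences little of the first half, and a random set $J$ of outputs depends on little of the second half. We then resample the inputs in $I$ many times, keeping the values of $V$ and of all other inputs fixed. This step is the copy lemma of Zhang and Yeung \cite{ZY98,DFZ11}. One short list of gate values now determines the outputs in $J$ for all the samples, which is impossible for multiplication.

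Our second result goes in the reverse direction. A \emph{$(k,s)$-refutation} shows that a given graph cannot compute a given operator, using $s$ rounds of copying and linear entropy inequalities with at most $k$ positive terms each (Definition~\ref{def:ref}). It may use any number of inequalities, copies per round, and auxiliary variables. The basic Shannon inequalities have $k=2$. Every valid information inequality in $j$ variables, known or not, has $k<2^j$.

\begin{theorem}\label{thm:barrier}
Let $k\ge1$, $s\ge0$ and $N\ge(k+s+1)(a+b)$. Let $G$ be an $(a,N)$-concentrator followed by an $(N,b)$-concentrator. Then $G$ has no $(k,s)$-refutation for any operator $f:\F^a\to\F^b$.
\end{theorem}

The theorem does not say that $G$ computes $f$. In the proof we let $b$ of the $N$ middle gates disobey their predecessors. Any $k$ entropy terms fail to notice some such choice. The resulting function is built like a predimension of Hrushovski \cite{Hru93}, and it is realized by random relations in the spirit of Shelah and Spencer \cite{SS88}.

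The proof of Theorem~\ref{thm:lower} is a $(2,1)$-refutation. So the two results locate the power of such arguments to within one index of $\lambda$.

\begin{theorem}\label{thm:power}
Fix $\F$, $k\ge2$ and $s\ge1$. Let $\mathrm{LB}_D(n)$ be the largest $w$ such that, for some operator with at most $n$ inputs and outputs in total, every graph of depth at most $D$ with fewer than $w$ edges has a $(k,s)$-refutation. For fixed $D\ge6$,
\[
\Omega\bigl(n\lambda_{\lfloor D/2\rfloor+1}(n)\bigr)\le \mathrm{LB}_D(n)\le O\bigl(n\lambda_{\lfloor D/2\rfloor}(n)\bigr).
\]
The two sides have the same order if $D\ge8$ and $D\equiv0,1\pmod 4$. For some $D=O(\alpha(n))$, where $\alpha$ is the inverse Ackermann function, $\mathrm{LB}_D(n)=O(n)$.
\end{theorem}

\section{Preliminaries}

\subsection{Circuit model and operators}

Let $|\F|=q$. The graph of a circuit is directed and acyclic. Its sources are the \emph{inputs}, its other vertices are \emph{gates}, and some gates are designated as \emph{outputs}. We write $\pred(v)$ for the set of predecessors of $v$. The depth is the length of a longest path. Paths of length zero are allowed.

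Our lower bound concerns operators $(x,u)\mapsto M(x)u$, where $x\in\F^m$, $u\in\F^n$, and the $n\times n$ matrix $M(x)$ is linear in $x$. We identify columns with $u$-inputs and rows with outputs. The submatrix with rows $J$ and columns $I$ is $M_{J,I}$.

\begin{definition}
$M$ is a \emph{pattern matrix} if it is block diagonal with $n/\nu$ blocks of size $\nu\times\nu$, where $\nu\ge\sqrt n$, and:
\begin{itemize}
\item every entry of every block is one of the variables $x_1,\dots,x_m$;
\item the indices of the variables strictly increase along each row;
\item each variable occurs at most once in each column, and at most $\nu$ times in all.
\end{itemize}
\end{definition}

The Hankel matrix $(x_{i+j-1})$ is a pattern matrix with $\nu=n$. Its operator is obtained from the product of two polynomials with $2n$ coefficients by fixing inputs to zero and dropping outputs. The product of two $\nu\times\nu$ matrices is the operator of a pattern matrix with $n=\nu^2$: every block is the first factor, with its entries numbered row by row.

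\subsection{Entropy and information inequalities}

Entropy is measured in base $q$, so each vertex has entropy at most $1$. The Shannon-type inequalities are the consequences of $H(\emptyset)=0$, monotonicity and submodularity. The copy lemma says that, given jointly distributed variables and a subset $Z$ of them, one can form any number of copies of the whole family that share $Z$ and are independent given $Z$.

Let $f:\F^a\to\F^b$, and let $G$ be a graph with $a$ inputs and $b$ outputs. An \emph{$s$-round test} consists of the following choices.
\begin{itemize}
\item A joint distribution, with finite support and rational probabilities, of an input to $f$ and finitely many auxiliary variables. The inputs, the outputs of $f$ and the auxiliary variables are the \emph{base variables}. Let $E_0$ consist of the vertices of $G$ and the auxiliary variables.
\item For $i=1,\dots,s$, a set $Z_i\subseteq E_{i-1}$ and an integer $t_i\ge1$. Let $E_i$ consist of $t_i$ copies of $E_{i-1}$ identified along $Z_i$.
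\end{itemize}
An inequality with \emph{at most $k$ positive terms} has the form
\begin{equation}\label{eq:form}
c+\sum_{i=1}^k\alpha_i\,h(A_i)\ \ge\ \sum_j\beta_j\,h(A'_j),\qquad \alpha_i,\beta_j\ge0,\quad A_i,A'_j\subseteq E_s .
\end{equation}
It is \emph{$f$-sound} if, for every $L\ge1$, it holds for $h=H/L$ whenever random variables are assigned to $E_s$ subject to two conditions. First, all copies of vertices take values in $\F^L$. Second, in each copy of $G$ the outputs arise from the inputs by applying $f$ in each of the $L$ coordinates. Every valid information inequality is $f$-sound, and so is $h(v)\le1$ for a vertex $v$.

\begin{definition}\label{def:ref}
An $s$-round test is a \emph{$(k,s)$-refutation} of $G$ for $f$ if there are no real functions $h_i$ on the subsets of $E_i$, $0\le i\le s$, such that:
\begin{enumerate}
\item[(T1)] $h_0(A)=H(A)$ for every set $A$ of base variables;
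\item[(T2)] $h_0(\{v\}\cup\pred(v))=h_0(\pred(v))$ for every gate $v$;
\item[(T3)] $h_i$ agrees with $h_{i-1}$ on each copy of $E_{i-1}$, and
\[
h_i(E_i)-h_i(Z_i)=t_i\bigl(h_{i-1}(E_{i-1})-h_{i-1}(Z_i)\bigr);
\]
\item[(T4)] $h_s$ satisfies every $f$-sound inequality with at most $k$ positive terms.
\end{enumerate}
\end{definition}

If a circuit with graph $G$ computes $f$, then by the copy lemma its true entropies satisfy (T1)--(T4). So a refutation does rule out $G$. When $f$ is the sharing map of a secret sharing scheme, correctness and privacy follow from (T1). The argument of \cite{Li23} is therefore a $(2,0)$-refutation.

\subsection{Inverse Ackermann-type functions}

Write $g^{(i)}$ for the $i$th iterate of $g$, and $g^*(n)=\min\{i\ge0:g^{(i)}(n)\le1\}$. As in \cite{RS03}, let
\[
\lambda_1(n)=\lfloor\sqrt n\rfloor,\qquad\lambda_2(n)=\lceil\log_2n\rceil,\qquad\lambda_d=\lambda_{d-2}^*\quad(d\ge3).
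\]
Then $\lambda_3=\Theta(\log\log n)$, $\lambda_4=\Theta(\log^*n)$, and $\lambda_{2j+1}=\Theta(\lambda_{2j})$ for $j\ge2$ \cite{RS03}.

By induction, $\lambda_d$ is nondecreasing and unbounded, and $\lambda_{d+2}(n)\le\lambda_d(n)<n$ for $n\ge2$. Hence $\lambda_d(n)\le\sqrt n$ for large $n$. For $d\ge3$ this gives $\lambda_d(\lfloor\sqrt n\rfloor)\ge\lambda_d(n)-1$. So for $d\ge2$, replacing $n$ by a fixed root of $n$ changes $\lambda_d(n)$ by at most a constant factor.

The next lemma is a variant of the graph lemma of Raz and Shpilka \cite{RS03}, which goes back to \cite{DDPW83,Pud94}. We prove the form that we need in Appendix~\ref{app}. In a \emph{layered} graph, every edge goes from one layer to the next.

\begin{lemma}\label{lem:graph}
For each $d\ge1$ there is a constant $C_d$ with the following property. Take a layered multigraph with layers $0,\dots,d$ and $w$ edges, and an integer $R\ge2$. Then there are $r\in[1,R]$, a set $V$ of vertices in layers $1,\dots,d-1$, and a set $S$ of vertices in layers $0$ and $d$, such that
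\[
r|V|+|S|+\frac{\pi}{r}\le\frac{C_d\,w}{\lambda_d(R)},
\]
where $\pi$ is the number of paths from layer $0$ to layer $d$ that avoid $V\cup S$.
\end{lemma}

\subsection{Superconcentrators and concentrators}

For $a\le N$, an \emph{$(a,N)$-concentrator} has $a$ inputs and $N$ outputs, and any $a$ outputs are joined to the inputs by vertex-disjoint paths. We take its outputs to be sinks. An \emph{$(N,b)$-concentrator} is a $(b,N)$-concentrator with its edges reversed.

In a \emph{superconcentrator}, every set of inputs is joined by vertex-disjoint paths to every set of outputs of the same size. Deleting inputs or outputs from it gives concentrators. Superconcentrators with $N$ inputs and $N$ outputs exist with $O_d(N\lambda_d(N))$ edges in each depth $d\ge3$, and with $O(N)$ edges in depth $O(\alpha(N))$ \cite{DDPW83,AP94}.

\section{Graph-theoretic properties}

\subsection{Necessity}

We first find a condition that every circuit for $(x,u)\mapsto M(x)u$ must satisfy. Fix a set $I$ of $u$-inputs and a set $J$ of outputs. For $t\ge1$ let
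\[
\Phi_t=\Ex_{z}\bigl[q^{-t\rank M_{J,I}(z)}\bigr],\qquad z\text{ uniform in }\F^m .
\]

\begin{lemma}\label{lem:bilinear}
Let $X\in\F^m$, $U'\in\F^{[n]\setminus I}$ and $U_0,\dots,U_t\in\F^I$ have any joint distribution. Let $Y_i$ be the restriction to $J$ of $M(X)(U_i,U')$. Write $\bU=(U_0,\dots,U_t)$ and $\bY=(Y_0,\dots,Y_t)$. Then
\begin{equation}\label{eq:bilinear}
H(X,\bU,\bY)+H(\bU)\le H(\bU,\bY)+m+(t+1)|I|+\log_q\Phi_t .
\end{equation}
The same holds for $H/L$ when the operator is applied in each of $L$ coordinates.
\end{lemma}

\begin{proof}
For $\bu=(u_0,\dots,u_t)$, let $K(\bu)$ be the space of all $z$ such that $M_{J,I}(z)(u_i-u_0)=0$ for every $i$. We have $Y_i-Y_0=M_{J,I}(X)(U_i-U_0)$. So $\bU$ and $\bY$ confine $X$ to a coset of $K(\bU)$. By Jensen's inequality,
\[
H(X\mid\bU,\bY)+H(\bU)\le\sum_{\bu}\Pr[\bU=\bu]\log_q\frac{|K(\bu)|}{\Pr[\bU=\bu]}\le\log_q\sum_{\bu}|K(\bu)| .
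\]
Each $z$ lies in $K(\bu)$ for exactly $q^{(t+1)|I|-t\rank M_{J,I}(z)}$ tuples $\bu$. So the last sum is $q^{m+(t+1)|I|}\Phi_t$. With $L$ coordinates, the sum is raised to the power $L$.
\end{proof}

\begin{definition}
A pair $(V,W)$ of vertex sets is a \emph{split} for $(I,J)$ if every path from $I$ to $W$ meets $V$, and every path from an input outside $I$ to $J$ meets $V\cup W$.
\end{definition}

Given a split, $V$ and the inputs outside $I$ determine $W$, while $I$, $V$ and $W$ determine $J$. Note that $V$ need not separate $I$ from $J$, and that $W$ may be much larger than both.

\begin{theorem}\label{thm:split}
If a circuit computing $M(x)u$ has a split $(V,W)$ for $(I,J)$, then for every $t\ge1$,
\[
\Phi_t\ge q^{-(t+1)|V|-|W|}.
\]
\end{theorem}

\begin{proof}
Give the circuit a uniform input, and let $U$ be its part in $I$. Let $Z$ consist of $V$, $W$ and the inputs outside $I$. Since $W$ is determined by the rest of $Z$, we have $H(U\mid Z)\ge|I|-|V|$.

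Take $t+1$ copies of the computation that share $Z$ and are independent given $Z$. In the notation of Lemma~\ref{lem:bilinear}, the chain rule gives
\[
H(X,\bU,\bY)\ge H(X,U_0)+\sum_{i=1}^tH(U_i\mid Z)\ge m+(t+1)|I|-t|V| .
\]
All copies have the same values on $V$ and $W$. These values and $U_i$ determine $Y_i$, so
\[
H(\bU,\bY)\le H(\bU)+|V|+|W| .
\]
Substituting both bounds into \eqref{eq:bilinear} proves the theorem.
\end{proof}

\subsection{Sufficiency}

We now prove Theorem~\ref{thm:barrier}: two concentrators suffice to pass every test. Fix $f$ and $G$ as in that theorem. In this subsection $n=a+b$. The $N$ vertices common to the two concentrators are the \emph{middle} vertices. Since a test creates many overlapping copies of $G$, we work with the following structure.

\begin{definition}
A \emph{system} is a finite set $E$, divided into \emph{base} and \emph{inner} elements, together with:
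\begin{itemize}
\item random variables for the base elements, whose joint distribution has finite support and rational probabilities;
\item a family of \emph{frames}, each a copy of $G$ on distinct elements of $E$. The inputs and outputs of a frame are $\F$-valued base elements related by $f$, and its other vertices are inner;
\item for each frame $B$, a set $P_B$ of at least $2n$ middle vertices of $B$ that lie in no other frame.
\end{itemize}
\end{definition}

Each gate $v$ of a frame gives an \emph{equation} with \emph{head} $v$. Its elements are $v$ and the predecessors of $v$ in that frame. An equation common to several frames is counted once.

A \emph{waiver} $\Gamma$ selects a set $\Gamma_B$ of $b$ vertices from each $P_B$, and discards the equations whose heads are selected. For $U\subseteq E$, let $e_\Gamma(U)$ count the remaining equations that lie inside $U$. Define
\[
\varphi_\Gamma(U)=H(U\cap\text{base})+|U\cap\text{inner}|-e_\Gamma(U),\qquad
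h_\Gamma(A)=\min_{U\supseteq A}\varphi_\Gamma(U),\qquad h(A)=\min_\Gamma h_\Gamma(A).
\]
The function $\varphi_\Gamma$ is submodular, because $e_\Gamma$ is supermodular. The system is \emph{positive} if $\varphi_\Gamma\ge0$ for every $\Gamma$.

\begin{lemma}\label{lem:real}
In a positive system, each $h_\Gamma$ is a limit of functions $H/L$, where the vertices of all frames take values in $\F^L$, and the inputs and outputs of each frame are related by $f$ in every coordinate.
\end{lemma}

\begin{proof}
Let $L\to\infty$ along multiples of the common denominator of the base distribution. Put $Q=q^L$ and identify $\F^L$ with $\F_Q$. A \emph{configuration} consists of a sequence of $L$ base outcomes whose empirical distribution is exactly the base distribution, and a value in $\F_Q$ for each inner element.

Let $N_U$ be the number of restrictions of configurations to $U$. By symmetry, all of them extend to equally many configurations. By Stirling's formula (compare \cite{CY02}),
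\[
N_U\,Q^{-e_\Gamma(U)}=Q^{\varphi_\Gamma(U)+o(1)}.
\]
For each remaining equation, choose independently a uniformly random affine function over $\F_Q$ of the values of its elements. A \emph{solution} is a configuration on which all these functions vanish. The expected number of solutions is $\mu=N_EQ^{-e_\Gamma(E)}$. We estimate two further counts.
\begin{enumerate}
\item[(i)] The expected number of restrictions to $U$ that satisfy the equations inside $U$ is $Q^{\varphi_\Gamma(U)+o(1)}$.
\item[(ii)] At most $N_E^2/N_U$ ordered pairs of configurations agree exactly on $U$. By pairwise independence, such a pair consists of two solutions with probability $Q^{e_\Gamma(U)-2e_\Gamma(E)}$. So the expected number of pairs of solutions that agree on $A$ is at most $\mu^2Q^{-h_\Gamma(A)+o(1)}$.
\end{enumerate}
By positivity, $h_\Gamma(\emptyset)=0$. So (ii) and the Paley--Zygmund inequality give at least $\mu/2$ solutions with probability $\gamma\ge Q^{-o(1)}$. By Markov's inequality, except with probability $\gamma/2$, every count in (i) and (ii) is at most $2^{|E|+2}/\gamma=Q^{o(1)}$ times its expectation.

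Fix affine functions for which both events hold, and take a uniformly random solution. By (i), $H(A)/L\le\varphi_\Gamma(U)+o(1)$ for every $U\supseteq A$. Entropy is at least collision entropy, so (ii) gives $H(A)/L\ge h_\Gamma(A)-o(1)$.
\end{proof}

The concentrators are used only in the next lemma. Given a waiver and a frame $B$, let $\sigma_B(U)$ be the number of inner vertices of $B$ in $U$, minus the number of remaining equations of $B$ inside $U$.

\begin{lemma}\label{lem:frame}
We have $\sigma_B(U)\ge0$. If $U$ contains at least $n$ middle vertices of $B$, then $\varphi_\Gamma(U\cup B)\le\varphi_\Gamma(U)$.
\end{lemma}

\begin{proof}
Suppose $U$ contains $a'$ inputs and $b'$ outputs of $B$. Let $\partial$ consist of the vertices of $U\cap B$ that are inputs of $B$, or lie in $\Gamma_B$, or have a predecessor in $B\setminus U$. Then $\sigma_B(U)=|\partial|-a'-b'$. In particular $\sigma_B(B)=0$.

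If a path in $B$ starts at an input or in $\Gamma_B$ and ends in $U$, then its first vertex in $U$ belongs to $\partial$. Join $\Gamma_B$ to the outputs by $b$ disjoint paths in the second concentrator. These contain at least $b'$ vertices of $\partial$, none of which is an input of $B$. Hence $\sigma_B(U)\ge0$.

Now let $U$ contain at least $n$ middle vertices. At least $a$ of them lie outside $\Gamma_B$. Join the inputs to $a$ such vertices in the first concentrator. These paths are disjoint from the earlier ones, so $|\partial|\ge a+b'$ and $\sigma_B(U)\ge a-a'$.

Adding $B$ to $U$ thus lowers $\sigma_B$ by at least $a-a'$. It raises the entropy term by at most $a-a'$, since the inputs determine the outputs. Equations of other frames can only lower $\varphi_\Gamma$ further.
\end{proof}

Call $U$ \emph{tidy} if it contains fewer than $n$ middle vertices of each frame $B\not\subseteq U$. A waiver \emph{avoids} $U$ if $\Gamma_B\cap U=\emptyset$ for all such frames.

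\begin{lemma}\label{lem:tidy}
Every $A\subseteq E$ has a tidy superset $\hat A$ such that $\varphi_\Gamma(\hat A)=h_\Gamma(A)=h(A)$ for every waiver $\Gamma$ that avoids $\hat A$.
\end{lemma}

\begin{proof}
Choose $\Gamma'$ and $U\supseteq A$ with $\varphi_{\Gamma'}(U)=h(A)$. By Lemma~\ref{lem:frame}, we can add frames to $U$ until we reach a tidy set $\hat A$, without increasing $\varphi_{\Gamma'}$. Every waiver discards $b$ equations inside $\hat A$ for each frame contained in $\hat A$. A waiver $\Gamma$ that avoids $\hat A$ discards no others there. So
\[
h(A)\le h_\Gamma(A)\le\varphi_\Gamma(\hat A)\le\varphi_{\Gamma'}(\hat A)\le h(A).\qedhere
\]
\end{proof}

Next we perform one round of copying. Given $Z\subseteq E$ and $t\ge1$, glue $t$ copies $E^1,\dots,E^t$ of $E$ along $\hat Z$, and call the result $E'$. Give its base elements the distribution of $t$ copies that are independent given $\hat Z\cap\text{base}$. A frame inside $\hat Z$ appears once and keeps its set $P_B$. Any other frame appears $t$ times, each time with the corresponding copy of $P_B\setminus\hat Z$. Each set $P_B$ loses fewer than $n$ vertices.

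\begin{lemma}\label{lem:copy}
Suppose $E$ is positive and $|P_B|\ge3n$ for all $B$. Then $E'$ is a positive system. Its function $h'$ agrees with $h$ on each $E^i$, and $h'(E')-h(Z)=t\,(h(E)-h(Z))$.
\end{lemma}

\begin{proof}
A waiver $\Gamma$ of $E'$ induces on each $E^i$ a waiver $\Gamma^i$ of $E$ that avoids $\hat Z$. For each $i$, every waiver that avoids $\hat Z$ arises in this way. The function $\varphi'=\varphi'_\Gamma$ restricts to $\varphi_{\Gamma^i}$ on $E^i$. For $U\supseteq\hat Z$, conditional independence gives
\begin{equation}\label{eq:add}
\varphi'(U)-\varphi'(\hat Z)=\sum_{i=1}^t\bigl(\varphi'(U\cap E^i)-\varphi'(\hat Z)\bigr).
\end{equation}
By Lemma~\ref{lem:tidy}, $\varphi'(\hat Z)=h(Z)$, so every summand is nonnegative. It follows that $\varphi'(U\cup E^i)\ge\varphi'(E^i)$ for every $U\subseteq E'$. By submodularity,
\[
\varphi'(U\cap E^i)\le\varphi'(U)+\varphi'(E^i)-\varphi'(U\cup E^i)\le\varphi'(U).
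\]
Thus $E'$ is positive, and $h'_\Gamma(A)=h_{\Gamma^i}(A)$ for $A\subseteq E^i$. Since $|P_B|\ge3n$, some waiver of $E$ avoids both $\hat Z$ and $\hat A$. Hence $h'(A)=h(A)$.

The last claim is \eqref{eq:add} with $U=E'$, because the value of $\varphi$ on a whole system does not depend on the waiver.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Given a test, make $E_0$ a system with the given base variables and the single frame $B=G$. Let $P_B$ be the set of all $N$ middle vertices, and let $h_0=h$.

By Lemma~\ref{lem:frame}, $\varphi_\Gamma(U)\ge H(U\cap\text{base})$. So the system is positive. For a set $A$ of base variables we also have $\varphi_\Gamma(A)\le H(A)$, and (T1) follows.

For (T2), let $A=\pred(v)$. Choose a waiver that avoids $\hat A$ and does not select $v$. If $v\notin\hat A$, adding $v$ raises the first two terms of $\varphi_\Gamma$ by at most $1$ in total, and completes an equation. So in either case $h(A\cup\{v\})\le\varphi_\Gamma(\hat A)=h(A)$. The reverse inequality holds because $h$ is monotone.

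Now apply Lemma~\ref{lem:copy} once for each round. The set $E_i$ maps naturally onto the $i$th system, and each copy of $G$ goes to a frame. (Copies of an element of $\hat Z\setminus Z$ have the same image.) Let $h_i(A)$ be the value of $h$ on the image of $A$. This gives (T3). After $s$ rounds we still have $|P_B|\ge(k+1)n$ for every frame.

Finally, take an $f$-sound inequality \eqref{eq:form}. In each frame, the sets among $\hat A_1,\dots,\hat A_k$ that do not contain the frame cover at most $kn$ of its middle vertices. So a single waiver $\Gamma$ avoids them all. By Lemmas~\ref{lem:tidy} and~\ref{lem:real},
\[
c+\sum_i\alpha_ih(A_i)=c+\sum_i\alpha_ih_\Gamma(A_i)\ge\sum_j\beta_jh_\Gamma(A'_j)\ge\sum_j\beta_jh(A'_j).
\]
This proves (T4).
\end{proof}

\section{Consequences}

\subsection{Size lower bounds}

Let $M$ be a pattern matrix with $n$ sufficiently large, and put $\varepsilon=10^{-4}$. For a set $I$ of rows or columns, $I_c$ denotes its part in block $c$.

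\begin{definition}
Let $1\le r\le n^{1/4}$. A set $I$ of columns and a set $J$ of rows are \emph{$r$-typical} if:
\begin{enumerate}
\item[(a)] $|I|,|J|\ge0.9\,n/r$, and $|I_c|,|J_c|\le1.1\,\nu/r$ for every block $c$;
\item[(b)] at most $2n\nu^2/r^4$ unordered pairs of entries of $M_{J,I}$ hold the same variable.
\end{enumerate}
\end{definition}

We first show that a small graph has a small split.

\begin{lemma}\label{lem:small}
For each $d\ge2$ there is $c_d>0$ with the following property. Take a layered graph with at most $c_dn\lambda_d(n)$ edges, with the inputs in layer $0$ and the outputs in the last layer $2d-1$. Then for some $r\in[1,n^{1/4}]$, there are $r$-typical sets $I,J$ and a split $(V,W)$ for $(I,J)$ with
\[
|V|\le\varepsilon n/r,\qquad|W|\le4\varepsilon n .
\]
\end{lemma}

\begin{proof}
We fold the graph into an auxiliary graph with layers $0,\dots,d$. Take the disjoint union of layers $0,\dots,d-1$ and of layers $2d-1,\dots,d$, the latter with their edges reversed. Both inputs and outputs now lie in layer $0$. For every wire of the original graph, attach to the gate it enters a new path that ends at a new vertex of layer $d$. Call this path the \emph{tail} of the wire. The number of edges grows by a factor of at most $d+1$.

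Apply Lemma~\ref{lem:graph} with $R=\lfloor n^{1/4}\rfloor$. Since $\lambda_d(R)=\Omega(\lambda_d(n))$, a small enough $c_d$ gives
\[
r|V|+|S|+\pi/r\le\varepsilon n .
\]
Replace each new vertex in $V$ by the gate at which its tail starts. This increases neither $|V|$ nor $\pi$.

Put each $u$-input outside $S$ into $I$, and each output outside $S$ into $J$, independently with probability $1/r$. Call a gate of the original graph \emph{active} in either of two cases:
\begin{itemize}
\item it lies in layers $1,\dots,d-1$ and is reached from $I$ by a path that avoids $V$;
\item it lies in layers $d,\dots,2d-1$ and reaches $J$ by a path that avoids $V$.
\end{itemize}
Let $W$ consist of the predecessors of active gates that are neither active nor in $I\cup V$.

We check that $(V,W)$ is a split. If a predecessor of an active gate lies in a layer $\ge d$, it is active or in $V$. So $W$ lies in layers $0,\dots,d-1$, and every path from $I$ to $W$ meets $V$. Next, take a path from an input outside $I$ to $J$ that avoids $V$. Its last vertex is active. The vertex just before its first active vertex lies in $W$.

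The size of $W$ is at most the number of wires entering active gates. The tail of such a wire either ends in $S$, or completes one of the $\pi$ paths whose first vertex was chosen. So $\Ex|W|\le|S|+\pi/r\le\varepsilon n$, and $|W|\le4\varepsilon n$ with probability at least $3/4$.

The matrix $M$ has at most $n\nu^2/2$ pairs of entries that hold the same variable. Each pair occupies two rows and two columns, so it lies in $M_{J,I}$ with probability at most $r^{-4}$. Hence (b) holds with probability at least $3/4$. Since $|S|\le\varepsilon n$ and $\nu/r\ge n^{1/4}$, the Chernoff bound shows that (a) holds with probability $1-o(1)$. So some choice of $I$ and $J$ meets all the requirements.
\end{proof}

Next we show that a typical submatrix has low rank with probability exponentially small in $n$, although it has only about $n/r$ rows. The proof adapts the argument of Goldreich and Tal \cite{GT18} for random Hankel matrices.

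\begin{lemma}\label{lem:rank}
If $I,J$ are $r$-typical and $z$ is uniform, then $\Pr[\rank M_{J,I}(z)\le4\varepsilon n/r]\le q^{-n/64}$.
\end{lemma}

\begin{proof}
Call a column of $M_{J,I}(z)$ a \emph{pivot} if it is not in the span of the earlier columns. There are at most $2^{n/64}$ sets $P\subseteq I$ with $|P|\le4\varepsilon n/r$. It suffices to show that each of them is the set of pivots with probability at most $q^{-n/32}$.

Fix $P$. For $I'\subseteq I\setminus P$, let $v(I')$ be the number of distinct variables in $M_{J,I'}$, and let $p(I')=\sum_c|I'_c||P_c|$. If $P$ is the set of pivots, then each column in $I'$ is a combination of earlier pivots of its own block. There are at most $q^{p(I')}$ choices of coefficients.

Indices increase along rows. So each choice expresses $v(I')$ variables as prescribed linear functions of variables with smaller indices. These relations hold with probability at most $q^{-v(I')}$. It remains to find $I'$ with $v(I')-p(I')\ge n/32$.

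Put each element of $I\setminus P$ into $I'$ independently with probability $\theta=r^2/(8\nu)\le1$. The number of distinct variables is at least the number of occurrences of variables minus the number of pairs of equal ones. By (b),
\begin{equation}\label{eq:gain}
\Ex[v(I')-p(I')]\ge\theta\sum_c(|I_c|-|P_c|)(|J_c|-|P_c|)-\theta^2\,\frac{2n\nu^2}{r^4}.
\end{equation}
Let $\tau=1.1\,\nu/r$. For real numbers $\xi,\eta\le\tau$ we have $\xi\eta\ge\tau(\xi+\eta-\tau)$. By (a), the sum in \eqref{eq:gain} is at least
\[
\tau\Bigl(|I|+|J|-2|P|-\frac{\tau n}{\nu}\Bigr)\ge\frac{1.1\,\nu}{r}\,(1.8-0.2-1.1)\,\frac nr\ge\frac{n\nu}{2r^2}.
\]
So the right side of \eqref{eq:gain} is at least $n/16-n/32=n/32$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Cyclic convolution contains polynomial multiplication of half the length, which in turn contains the Hankel operator. So it is enough to treat the operator of a pattern matrix.

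Suppose a circuit of depth at most $2d-1$ computes it with $w$ wires. Insert gates that duplicate existing values, so that the circuit becomes layered with its outputs in layer $2d-1$. It now has at most $2d(w+n)$ wires. Since $\lambda_d$ is unbounded, it suffices to show that this number exceeds $c_dn\lambda_d(n)$.

Assume otherwise, and take $r,I,J,V,W$ from Lemma~\ref{lem:small}. Let $\kappa=\lceil\varepsilon n/r\rceil$, so that $|V|\le\kappa\le2\varepsilon n/r$. By Theorem~\ref{thm:split} and Lemma~\ref{lem:rank}, for every $t\ge1$,
\[
q^{-(t+1)\kappa-|W|}\le\Phi_t\le q^{-2\kappa t}+q^{-n/64}.
\]
Choose $t$ with $|W|+\kappa<t\kappa\le|W|+2\kappa$. Then $q^{-2\kappa t}$ is at most $1/q$ times the left side. So $q^{-n/64}$ is at least $1-1/q\ge1/q$ times the left side. Therefore
\[
\frac n{64}\le(t+1)\kappa+|W|+1\le2|W|+3\kappa+1\le14\varepsilon n+1,
\]
which is false for large $n$.
\end{proof}

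\subsection{Upper bounds on what can be proved}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Let $f$ have $a$ inputs and $b$ outputs, with $a+b\le n$, and put $N=(k+s+1)n$. Build the two concentrators of Theorem~\ref{thm:barrier} from superconcentrators of depth $\lfloor D/2\rfloor\ge3$. The resulting graph has depth at most $D$, has $O(n\lambda_{\lfloor D/2\rfloor}(n))$ edges, and has no $(k,s)$-refutation. Superconcentrators of depth $O(\alpha(N))$ give such a graph with $O(n)$ edges.

For the lower bound, let $f$ be the Hankel operator of order $\lfloor n/4\rfloor$. Lemma~\ref{lem:small} concerns only the graph, and Lemma~\ref{lem:rank} only $f$. The gates inserted for layering can be read as further names for the vertices they duplicate.

The computation itself enters only through Theorem~\ref{thm:split}. Its proof uses a one-round test with uniform inputs, the constraints (T1)--(T3), Shannon-type inequalities, the bounds $h(v)\le1$, and \eqref{eq:bilinear}. The last inequality has one positive term, and it is $f$-sound by Lemma~\ref{lem:bilinear}. So every graph excluded by the proof of Theorem~\ref{thm:lower} has a $(2,1)$-refutation. Take $d=\lfloor D/2\rfloor+1$, so that $2d-1\ge D$.

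Finally, if $D\ge8$ and $D\equiv0,1\pmod4$, then $\lfloor D/2\rfloor=2j$ with $j\ge2$, and $\lambda_{2j+1}=\Theta(\lambda_{2j})$.
\end{proof}

\section{Conclusion}

With one round of copying, information inequalities carry the superconcentrator bound for depth $d$ to multiplication circuits of depth $2d-1$. With boundedly many rounds and positive terms, they cannot give more than that bound at depth $2d$, for any $d\ge3$.

Our lower bounds remain only slightly superlinear, and they rely on the operators being nonlinear. We do not know whether a similar gain is possible for an explicit linear operator, such as the sharing map of Shamir's scheme. Nor do we know whether a growing number of copy rounds can refute every graph of linear size.

\appendix
\section{Proof of the graph lemma}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
For $d=1$, take $r=R$ and $V=S=\emptyset$.

For $d=2$, take $S=\emptyset$. For each power of two $r\le R$, let $V$ be the set of vertices of layer $1$ with degree greater than $r$. Sum $r|V|+\pi/r$ over these values of $r$. A vertex of degree $\Delta$ contributes at most $\sum_{r<\Delta}r+\sum_{r\ge\Delta}\Delta^2/r\le4\Delta$. The total is at most $4w$, and there are at least $\lambda_2(R)$ values of $r$. So one of them works.

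Let $d\ge3$ and $\ell=\lambda_d(R)$. Taking for $S$ all non-isolated vertices of layer $0$ gives the bound $w$. So we may assume that $\ell$ exceeds a large constant. Put $R_j=\lambda_{d-2}^{(j)}(R)$. The integers $R_0,\dots,R_\ell$ strictly decrease. Hence for $j\le\ell/2$ we have $R_j\ge\ell/2$, and so $R_{j+1}\le\sqrt{R_j}$.

The degrees of the vertices in layers $1$ and $d-1$ sum to at most $2w$. The intervals $(R_{j+4},R_j]$ with $4\mid j$ and $j+4\le\ell/2$ are disjoint. So for one such $j$, the vertices of these two layers with degree in the interval have total degree at most $2w/\lfloor\ell/8\rfloor$. Let $S_0$ be the set of their neighbors in layers $0$ and $d$. Let $V_0$ be the set of vertices in layers $1$ and $d-1$ with degree greater than $R_j$. Then $|S_0|=O(w/\ell)$ and $|V_0|\le2w/R_j$.

A path from layer $0$ to layer $d$ that avoids $V_0\cup S_0$ meets layers $1$ and $d-1$ in vertices of degree at most $\Delta=R_{j+4}$. Delete the other vertices of these two layers. Then eliminate both layers, joining consecutive remaining layers by one edge for each path between them. The new graph has depth $d-2$ and at most $\Delta^2w$ edges.

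Apply the induction hypothesis to it with parameter $R_{j+1}$. Since $\lambda_{d-2}(R_{j+1})=R_{j+2}\ge\Delta^4$, we get $r\le R_{j+1}$ and sets $V_1,S_1$ with
\[
r|V_1|+|S_1|+\pi_1/r\le C_{d-2}\,w/\Delta^2=O_d(w/\ell),
\]
where $\pi_1$ counts the paths through the new graph that avoid $V_1\cup S_1$. Also
\[
r|V_0|\le2wR_{j+1}/R_j\le2w/R_{j+1}=O(w/\ell).
\]
Take $V=V_0\cup V_1$ and $S=S_0\cup S_1$. Then $\pi\le\pi_1$, and the lemma follows.
\end{proof}

\end{document}
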